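\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\noindent\textit{\textbf{#1}}}

\title{The Minimax Error of Switchback Experiments\\ with a Fixed Switching Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When reward errors are positively autocorrelated and carryover is weak, a switchback experiment gains precision by switching more often. This paper determines how much can be gained \emph{without} switching more often. We consider $n$ days, a treatment effect that varies over the day, carryover that lasts $b$ periods, and a budget of one switch per $m$ periods. For every decreasing error spectrum of at most polynomial decay, we find the minimax mean squared error over all adaptive designs and all estimators, up to constants. It is proportional to the effective resistance of an explicit ladder network. For autoregressive errors we also find the exact constant. Under strong autocorrelation the optimal error falls like $n^{-3}$ until $n$ reaches $\sqrt{m/b}$, whereas the usual switchback is limited to $n^{-1}$ with any estimator. Reaching the limit requires both staggered switching times and unequal weights. It does not require adaptivity.
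\end{abstract}

\section{Introduction}
\head{Motivation.} \citet{wen} study A/B tests that run for $n$ independent days of $T$ periods, in a time-varying Markov decision process (MDP) with autocorrelated reward errors. Their $m$-switchback changes policy every $m$ periods, at the same times on every day. They show that, under weak carryover and positive autocorrelation, a smaller $m$ gives a smaller mean squared error (MSE) for the average treatment effect (ATE). The finding holds for several estimators, all with MSE proportional to $1/n$. They also list high switching costs among the situations that their recommendation does not cover. This leads to our question: \emph{if the switching frequency of the $m$-switchback cannot be exceeded, how far can its MSE be reduced?}

\head{Challenges.} Two features of their model make the question delicate.
\begin{enumerate}
\item \textbf{The effect varies over the day.} Comparing rewards just before and after a switch removes slowly varying noise, but it measures the effect at one time only. The ATE averages over all times.
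\item \textbf{Carryover spoils the best comparisons.} The observations closest to a switch cancel the noise best, and they are also the contaminated ones.
\end{enumerate}
A lower bound must combine these obstacles for every arrangement of switches, including those chosen in response to the data.

\head{Contributions.} Let $f$ be the spectral density of the noise and $b$ the duration of carryover.
\begin{enumerate}
\item[(i)] We determine the minimax MSE, up to constants, for each $f$ in a broad class (Theorem~\ref{thm:main}). The result is non-asymptotic, and its lower bound covers \textbf{all adaptive designs and all estimators}.
\item[(ii)] For \textbf{autoregressive errors} we obtain the exact asymptotic constant, uniformly in the autocorrelation $\rho$ (Theorem~\ref{thm:ar}). When $\rho$ is close to one, the MSE of the $m$-switchback and the optimal MSE are
\[
\frac{\sigma^2(1-\rho^2)}{nT}\cdot\frac{m^2}{3}
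\qquad\text{and}\qquad
\frac{\sigma^2(1-\rho^2)}{nT}\Big(\frac{m^2}{3n^2}+bm\Big).
\]
Thus the MSE can be divided by $n^2$ when $bn^2\ll m$, and by no more.
\item[(iii)] For \textbf{power-law spectra} $f(\omega)\asymp\omega^{-\beta}$ there is a phase transition (Corollary~\ref{cor:power}). Until carryover becomes the bottleneck, the optimal MSE scales as $n^{-1}$ for $\beta<1$, as $n^{-3/2}$ for $\beta=1$, and as $n^{-1-\beta}$ for $\beta>1$.
\item[(iv)] These gains \textbf{depend on the estimator} as well as the design. They disappear if the switching times are common to all days, or if the rewards receive equal weights (Proposition~\ref{prop}).
\end{enumerate}

\section{Related Works}
We draw on work in three areas.

\head{Switchback designs.} The closest work is \citet{wen}, whose model and benchmark we use. \citet{bojinov} optimize the randomization points for the Horvitz--Thompson estimator under finite carryover. \citet{huwager} analyze burn-in periods under geometric mixing, and we borrow that device. \citet{xiong} study serial correlation, random interval boundaries and mirrored assignments. More recently, \citet{hu} optimizes the distribution of run lengths through a spectral criterion, which improves the worst-case error of the Horvitz--Thompson estimator by a constant factor. \citet{guo} optimize Markov assignment rules. \citet{wu} show that the best allocation for a doubly robust estimator can depend on the whole history. We optimize the design and the estimator together under a switching budget, and the resulting gain is polynomial in $n$.

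\head{Staggered designs.} Staggering treatment changes across units is the idea behind stepped wedge trials \citep{hussey} and staggered rollouts \citep{rollout}. \citet{girling} combine stepped and parallel groups, as one of our designs does. \citet{kasza} observe that the cells next to a switch are especially informative. To our knowledge, this literature contains neither the faster-than-$1/n$ rates above nor matching lower bounds for an unrestricted time-varying effect.

\head{Correlated noise and switching costs.} In bandit problems, \citet{cesa} and \citet{dekel} use random walks and multi-scale random walks to limit the information gained per switch. The gap between the arms is constant in those constructions. Our hard instances need a time-varying gap, which produces the dependence on $n$. The role of spacing under correlated errors goes back to \citet{sacks}. We also use the duality of \citet{elfving}, one-sided polynomial weights as in regression discontinuity \citep{hahn}, and atomic decompositions in the style of \citet{frazier}.

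\section{Preliminaries}
This section specifies the data, the model class, the admissible designs and the risk.

\head{Data.} On day $i\le n$ and in period $t\le T$ we observe a state $S_{i,t}$, choose an action $x_{i,t}\in\{-1,1\}$ and receive a reward $R_{i,t}$. The new policy is coded as $1$.

\head{Model.} As in \citet{wen}, the days are independent runs of one MDP with time-dependent transitions and rewards $R_t=r_t(x_t,S_t)+e_t$. The errors $e_t$ have mean zero, are independent of the transition noise, and may be correlated over time. Let $\mu_t(x)$ be the mean of $R_t$ under a fixed sequence $x\in\{-1,1\}^T$.

\begin{asmp}[Carryover]\label{a:carry}
For $a=\pm1$, we have $\mu_t(x)=\mu_t(a\mathbf 1)$ whenever $x_s=a$ for all $\max(1,t-b+1)\le s\le t$.
\end{asmp}

\begin{asmp}[Autocorrelation]\label{a:cov}
Under every fixed $x$, the covariance matrix of $(R_1,\dots,R_T)$ is at most $\Sigma$ in the semidefinite order, where $\Sigma_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i(s-t)\omega}f(\omega)\,d\omega$.
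\end{asmp}

\begin{asmp}[Spectrum]\label{a:shape}
The function $f$ is even, positive and integrable. On $(0,\pi]$, $f$ is nonincreasing and $\omega^\alpha f(\omega)$ is nondecreasing, for some $\alpha\ge0$.
\end{asmp}

Let $\mathcal M(f,b)$ be the class of models satisfying Assumptions~\ref{a:carry} and~\ref{a:cov}. The case $b=1$ means no carryover. Assumption~\ref{a:shape} holds with $\alpha=2$ for white noise, for autoregressions with $0<\rho<1$, and for all their mixtures. Larger $\alpha$ allows smoother errors.

Let $p$ be the least integer with $2p-1>\alpha$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$.

\head{Designs.} A switch is a change of action within a day. Fix integers $b\le m\le T$. A design is \emph{admissible} if its expected total number of switches is at most $nT/m$ under every model in the class. It may be randomized, and it may use all past states and rewards. The $m$-switchback is admissible.

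\head{Objective.} Put $\tau_t=\mu_t(\mathbf 1)-\mu_t(-\mathbf 1)$ and $\ATE=T^{-1}\sum_t\tau_t$. We study
\[
\MSE^*=\inf_{\text{admissible designs}}\ \inf_{\widehat\ATE}\ \sup_{\mathcal M(f,b)}\E(\widehat\ATE-\ATE)^2 .
\]

\section{Optimality under a Switching Budget}
\head{Toy example.} The following heuristic explains the rate $n^{-3}$. Suppose that $b=1$ and that the errors form a random walk with unit increments. The jump in the reward at a switch measures $\tau_t$ with variance of order one. Away from switches, the reward increments of the $n$ days measure $\tau_t-\tau_{t-1}$ with variance of order $1/n$.

Suppose that the switching times, pooled over days, are $h$ apart. Estimate each $\tau_t$ by adding up increments from the nearest switch. The increments then contribute a variance of order $h^2/(nT)$ to the ATE. The $m$-switchback has $h=m$. If each day switches at different times, the same budget gives $h=m/n$.

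\subsection{Methods}\label{sec:methods}
For a general spectrum, comparisons at several distances from a switch must be combined.

\head{The ladder.} Let $J=\lfloor\log_2(m/b)\rfloor$. For $0\le j\le J$ put
\[
h_j=2^jb,\qquad v_j=f(1/h_j)/h_j .
\]
Thus $v_j$ measures the noise variance at time scale $h_j$. Let $j_0$ be the largest $j$ with $h_j\le m/n$, or $-1$ if there is none. Define
\begin{equation}\label{eq:R}
\cR=\min_{w_0+\dots+w_J=1}\Big\{\sum_{j=0}^Jv_jw_j^2+\frac1n\sum_{j=0}^{j_0}v_ja_j^2\Big\},\qquad a_j=w_0+\dots+w_j .
\end{equation}
The first sum is the noise in the comparisons across switches. The second is the cost of passing from the effect near the switches to the effect over the whole day. By Thomson's principle \citep{doyle}, $\cR$ is the effective resistance of a ladder network. Its rungs have resistances $v_j$. Its rail has resistances $v_j/n$ for $j\le j_0$ and zero afterwards. Let $w$ denote the minimizer.

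\head{Design.} Let $n\ge4$, $L=\min\{\lfloor n/4\rfloor,m\}$ and $\Delta=\lceil3pm/L\rceil$. One replicate consists of $L$ always-treated days, $L$ always-control days, and $L$ pairs of days with opposite actions. At the grid point $s=k\Delta$, $k\ge1$, the pair $l(s)\equiv k\pmod L$ switches between periods $s$ and $s+1$. We run $\lfloor n/(4L)\rfloor$ replicates and average their estimates. A replicate has at most $2T/\Delta\le LT/m$ switches, so the design is admissible.

\head{Estimator.} We say that two finitely supported sequences \emph{match} if they have the same inner product with every polynomial of degree less than $p$. For each scale $j$ we use two sets of weights, whose existence follows from Lemma~\ref{lem:moment}.
\begin{itemize}
\item For a grid point $s$, let $z^-_{s,j}$ and $z^+_{s,j}$ be supported on $(s-ph_j,s]$ and $(s+ph_j,s+2ph_j]$. Each matches the unit mass at $s$, and $|z^\pm_{s,j}|\lesssim1/h_j$. Put $z_{s,j}=(z^-_{s,j}+z^+_{s,j})/2$.
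\item Let $H_j=6p\max\{h_j,\Delta\}$, which is at most $18p^2m$. Cut the day into cells with lengths in $[H_j,2H_j]$. On the grid points in the middle third of each cell, choose weights $|q_{s,j}|\lesssim\Delta$ that match the indicator of the cell. Put $q_{s,j}=0$ elsewhere. For $j\le j_0$ we have $H_j=6p\Delta$, and we use the same cells and weights for all such $j$.
\end{itemize}
Let $D_{l,t}$ be the treated reward minus the control reward within pair $l$. Let $\bar D_t$ be the difference between the mean rewards of the always-treated and always-control days. The estimate from one replicate is
\begin{equation}\label{eq:est}
\frac1T\sum_t\bar D_t+\frac1T\sum_{j}w_j\sum_sq_{s,j}\sum_tz_{s,j}(t)\,\big(D_{l(s),t}-\bar D_t\big).
\end{equation}
The first term is the alternating-day estimator. The second has mean zero and cancels the slowly varying noise in the first.

\subsection{Theoretical analysis}
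\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{a:shape} holds, $n\ge4$, $1\le b\le m$ and $T\ge18p^2m$. Then
\[
\MSE^*\asymp\frac{m\,\cR}{nT}.
\]
The procedure of Section~\ref{sec:methods} attains this rate. The lower bound holds for all $T\ge m$, even for linear MDPs with Gaussian errors of known covariance.
\end{thm}

The upper bound extends to carryover that never vanishes exactly. If Assumption~\ref{a:carry} holds up to an error $\eta$, then \eqref{eq:est} has bias $O(\eta)$. For example, suppose that $|r_t|\le R_{\max}$ and that every transition kernel contracts total variation by the factor $1-1/t_{\rm mix}$. Then $\eta\le2R_{\max}(1-1/t_{\rm mix})^{b-1}$. The lag-$k$ covariance of $r_t(x_t,S_t)$ is at most $2R_{\max}^2(1-1/t_{\rm mix})^k$ in absolute value. Hence Assumption~\ref{a:cov} holds with $f$ equal to the error spectrum plus $4R_{\max}^2t_{\rm mix}$.

The next result identifies the benchmark.

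\begin{prop}\label{prop}
Under Assumption~\ref{a:shape}, the worst-case MSE is $\gtrsim f(1/m)/(nT)$ in each of the following cases.
\begin{enumerate}
\item[(a)] All switches occur in one fixed set of at most $T/m$ periods, and the estimator is arbitrary.
\item[(b)] The design is admissible and drawn in advance, and the estimator is $\frac2{nT}\sum_{i,t}x_{i,t}R_{i,t}$.
\end{enumerate}
\end{prop}

Part (a) covers the $m$-switchback with each of the estimators in \citet{wen}. We therefore define the \emph{gain} $\mathcal G=f(1/m)/(m\cR)$, so that $\MSE^*\asymp f(1/m)/(nT\mathcal G)$. We evaluate it for two families of spectra.

\begin{cor}[Power law]\label{cor:power}
In Theorem~\ref{thm:main}, suppose that $f(\omega)\asymp f(1/m)(m\omega)^{-\beta}$ on $[1/m,1/b]$. Then, with constants that also depend on $\beta$,
\[
\mathcal G\asymp\begin{cases}1,&0\le\beta<1,\\ \min\{\sqrt n,\ \log(2m/b)\},&\beta=1,\\ \min\{n^{\beta},\ (m/b)^{\beta-1}\},&\beta>1.\end{cases}
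\]
\end{cor}

\begin{cor}[Autoregressive]\label{cor:ar}
In Theorem~\ref{thm:main}, let $\Sigma_{st}=\sigma^2\rho^{|s-t|}$ with $0<\rho<1$, and put $c=(1+\rho)/(1-\rho)$. Then
\[
\MSE^*\asymp\frac{\sigma^2}{nT}\min\Big\{c,\ \frac{m^2/n^2+bm}{c}\Big\}.
\]
If $c\ge m$ and white noise of variance $\nu^2$ is added, with $b\le\nu\sqrt c/\sigma\le m$, the same formula holds with $\nu\sqrt c/\sigma$ in place of $b$.
\end{cor}

For autoregressive errors we can also identify the constant.

\begin{thm}\label{thm:ar}
Let $\Sigma_{st}=\sigma^2\rho^{|s-t|}$, $c=(1+\rho)/(1-\rho)$ and $h=m/n$. If $n\to\infty$ and $h/b\to\infty$, then, uniformly in $0<\rho<1$ and $T\ge m$,
\begin{equation}\label{eq:exact}
\MSE^*\sim\frac{4\sigma^2c}{nT}\Bigg[1-\frac{c}{h\,\frac{1+\rho^h}{1-\rho^h}+bm\,\frac{1-\rho^2}{4\rho}}\Bigg].
\end{equation}
The limit is attained by letting the days switch in turn and applying generalized least squares after a burn-in. If also $(1-\rho)m\to0$, then
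\[
\MSE^*\sim\frac{\sigma^2(1-\rho^2)}{nT}\Big(\frac{m^2}{3n^2}+bm\Big).
\]
\end{thm}

For comparison, consider a model without states and let $T\to\infty$. The alternating-day design has MSE $4\sigma^2c/(nT)$. By Corollary~1 of \citet{wen}, with its factor $1/n$ made explicit, the $m$-switchback has MSE
\[
\frac{4\sigma^2c}{nT}\Big[1-\frac{4\rho}{m(1-\rho^2)}\cdot\frac{1-\rho^m}{1+\rho^m}\Big].
\]
When $m\to\infty$ and $(1-\rho)m\to0$, this is $\sigma^2(1-\rho^2)m^2/(3nT)$ to first order. So, while $bn^2\ll m$, the optimal experiment is as precise as a carryover-free switchback that switches $n$ times as often.

\section{Discussion}
When switches are scarce, the results suggest the following workflow.
\begin{enumerate}
\item[(i)] Examine the noise spectrum between the frequencies $1/m$ and $1/b$. If it decays like $\omega^{-\beta}$ with $\beta<1$, the benchmark rate cannot be improved.
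\item[(ii)] If it decays faster, stagger the switches across days and weight the rewards as in \eqref{eq:est}.
\item[(iii)] Fix the schedule in advance. Adaptive assignment improves the worst-case MSE by at most a constant factor, and by a factor $1+o(1)$ in the setting of Theorem~\ref{thm:ar}.
\end{enumerate}

The results have limits. The estimators take $f$ and $b$ as known. Assumption~\ref{a:shape} excludes spectra with zeros, such as that of a simple moving average. The hard instances have unbounded effects, Gaussian errors and deterministic states, so a fixed reward bound, a smooth effect or informative state noise could permit a smaller error. Finally, Corollary~\ref{cor:ar} shows that white noise limits the gain in the same way as carryover. We have not measured the gain on real data.

\appendix
\section{Proofs of Theorems and Corollaries}
We first prove three lemmas. We then treat Theorem~\ref{thm:main}, Proposition~\ref{prop} and the corollaries, and finally Theorem~\ref{thm:ar}.

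Write $\nabla u_t=u_t-u_{t-1}$. Products of sequences are pointwise. For a finitely supported sequence $u$ on $\mathbb Z$ with Fourier transform $\hat u$, put $\|u\|_f^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat u|^2f$, and define $\|u\|_{1/f}$ in the same way. Cauchy--Schwarz gives $\langle u',u\rangle\le\|u'\|_f\|u\|_{1/f}$. Maximizing over $u'$ supported on $[1,T]$ shows that
\begin{equation}\label{eq:ext}
u_{1:T}^\top\Sigma^{-1}u_{1:T}\le\|u\|_{1/f}^2 .
\end{equation}

\subsection{Auxiliary lemmas}
\begin{lemma}\label{lem:moment}
Let $I$ be an arithmetic progression with $k\ge p$ terms and step $d$. Let $u$ be supported within distance $O(kd)$ of $I$. Then some sequence $q$ supported on $I$ matches $u$ and satisfies $|q|\lesssim\|u\|_1/k$.
\end{lemma}
\begin{proof}
Rescale $I$ to $\{1/k,\dots,1\}$, so that $u$ lives in a fixed bounded interval. On polynomials of degree less than $p$, the expression $(k^{-1}\sum_IP^2)^{1/2}$ is a norm for each $k\ge p$, and it converges to the $L^2[0,1]$ norm. These norms are therefore equivalent to the supremum norm on that interval, uniformly in $k$. Hence the functional $P\mapsto\langle u,P\rangle$ has a Riesz representer $P_u$ with $|P_u|\lesssim\|u\|_1$ on $I$. Take $q=P_u/k$.
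\end{proof}

An \emph{atom at scale $h$} is a sequence that matches zero and is supported on an interval of length $O(h)$.

\begin{lemma}\label{lem:scales}
Let $h_j=2^jh_0$ with $h_0\ge1$. Let $u=\sum_ju_j$ be a finite sum, where $|u_j|\lesssim A_j$ and $u_j$ is supported on $O(Kh_j)$ points. Put $N_j=KA_j^2h_j$.
\begin{enumerate}
\item[(a)] If each $u_j$ is a sum of $O(K)$ atoms at scale $h_j$ on disjoint intervals, then $\|u\|_f^2\lesssim\sum_jN_jf(1/h_j)$.
\item[(b)] If $|\nabla^pu_j|\lesssim A_jh_j^{-p}$ for each $j$, then $\|u\|_{1/f}^2\lesssim\sum_jN_j/f(1/h_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The support bounds give $|\langle u_j,u_k\rangle|\lesssim2^{-|j-k|/2}\sqrt{N_jN_k}$. Thus, for every set $\mathcal J$ of indices,
\begin{equation}\label{eq:orth}
\Big\|\sum_{j\in\mathcal J}u_j\Big\|_2^2\lesssim\sum_{j\in\mathcal J}N_j .
\end{equation}
Let $\Pi_\theta$ be the projection onto frequencies $|\omega|\le\theta$, and put $r=2p-1>\alpha$. Note that Assumption~\ref{a:shape} makes $f$ continuous on $(0,\pi]$.

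(a) Summing an atom $p$ times does not enlarge its interval. Hence $u_j=\nabla^pU_j$ with $\|U_j\|_2^2\lesssim h_j^{2p}N_j$, and so $\|\Pi_\theta u_j\|_2^2\lesssim(\theta h_j)^{2p}N_j$. Use this and Cauchy--Schwarz for the indices with $\theta h_j<1$, and use \eqref{eq:orth} for the others. This gives
\[
\|\Pi_\theta u\|_2^2\lesssim\sum_j\min\{1,(\theta h_j)^r\}N_j .
\]
Write $f(\omega)=\Lambda([|\omega|,\pi])$ for a positive measure $\Lambda$. Then $\|u\|_f^2=\int\|\Pi_\theta u\|_2^2\,\Lambda(d\theta)$, and
\[
\int\min\{1,(\theta h)^r\}\,\Lambda(d\theta)=\int_0^{1/h}rh^r\omega^{r-1}f(\omega)\,d\omega\le\frac{r}{r-\alpha}f(1/h).
\]

(b) Now $\|u_j-\Pi_\theta u_j\|_2^2\lesssim(\theta h_j)^{-2p}N_j$. The same argument gives
\[
\|u-\Pi_\theta u\|_2^2\lesssim\sum_j\min\{1,(\theta h_j)^{-r}\}N_j .
\]
Write $1/f(\omega)=\Lambda'([0,|\omega|))$. Then $\|u\|_{1/f}^2=\int\|u-\Pi_\theta u\|_2^2\,\Lambda'(d\theta)$, and
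\[
\int\min\{1,(\theta h)^{-r}\}\,\Lambda'(d\theta)=\int_{1/h}^\infty\frac{rh^{-r}\omega^{-r-1}}{f(\min\{\omega,\pi\})}\,d\omega\le\frac{r}{(r-\alpha)f(1/h)} .\qedhere
\]
\end{proof}

For the lower bounds, extend each action sequence by $x_{i,t}=x_{i,1}$ for $1-b<t\le0$, and by zero for $t\le1-b$ and $t>T$. Let $M$ be the total number of switches.

\begin{lemma}\label{lem:bayes}
Fix an admissible design and a probability vector $\phi$ on $\{0,\dots,b-1\}$. Put $y_i=\phi*x_i$. There is a distribution on the action arrays that the design can produce, with $\E M\le nT/m$, such that the following holds. For every estimator, and every $g\in\mathbb R^T$ chosen as a function of the whole array,
\begin{equation}\label{eq:bayes}
\sup_{\mathcal M(f,b)}\MSE\ge\frac4{T^2}\,\E\Big[2\sum_{t=1}^Tg_t-\sum_{i=1}^n(gy_i)^\top\Sigma^{-1}(gy_i)\Big].
\end{equation}
\end{lemma}
\begin{proof}
For $\gamma\in\mathbb R^T$, let $R_{i,t}=\gamma_ty_{i,t}+e_{i,t}$ with $e_i\sim N(0,\Sigma)$. Let the state store the previous $b-1$ actions. This is a linear MDP in $\mathcal M(f,b)$, with $\ATE=2T^{-1}\sum_t\gamma_t$.

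Give $\gamma$ the prior $N(0,\Psi I)$. The likelihood is the product of the $N(0,\Sigma)$ densities at $R_i-\gamma y_i$ and of assignment probabilities that do not involve $\gamma$. So, even for an adaptive design, the posterior is Gaussian with precision
\[
P=\Psi^{-1}I+\sum_i\mathrm{diag}(y_i)\,\Sigma^{-1}\,\mathrm{diag}(y_i).
\]
The Bayes risk is $4T^{-2}\E[\mathbf 1^\top P^{-1}\mathbf 1]$, and $\mathbf 1^\top P^{-1}\mathbf 1\ge2\cdot\mathbf 1^\top g-g^\top Pg$ for every $g$. There are finitely many action arrays, so their marginal distribution converges along some sequence $\Psi\to\infty$. The limit has the stated properties.
\end{proof}

Optimizing a deterministic multiple of $g$ in \eqref{eq:bayes}, and using \eqref{eq:ext} for any extension of $g$ to $\mathbb Z$, we obtain
\begin{equation}\label{eq:ratio}
\sup_{\mathcal M(f,b)}\MSE\ge\frac{4\big(T^{-1}\E\sum_{t=1}^Tg_t\big)^2}{\E\sum_i\|gy_i\|_{1/f}^2}.
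\end{equation}

\subsection{Proof of Theorem \ref{thm:main}: lower bound}
\textbf{Step 1: the dual of the ladder.} For $-1\le k<J$, let $\cR_k$ be the minimum in \eqref{eq:R} with $k$ in place of $j_0$. Since $n\ge4$, we have $j_0<J$. The minimizer satisfies the Lagrange conditions
\begin{equation}\label{eq:lag}
v_jw_j+\frac1n\sum_{j\le l\le k}v_la_l=\cR_k,\qquad0\le j\le J.
\end{equation}
The multiplier equals $\cR_k$, as one sees by multiplying by $w_j$ and summing. Subtracting consecutive equations gives $v_{j+1}w_{j+1}=v_jw_j+n^{-1}v_ja_j\mathbb I(j\le k)$. So all $w_j$ have the sign of $w_0$. They sum to one, hence they are positive.

Let $k$ be the largest $j$ with $h_j\le m/(36n)$, or $-1$ if there is none. There are at most six indices with $k<j\le j_0$, and $v_{j+1}\asymp v_j$ by Assumption~\ref{a:shape}. For such $j$, write $a_j=a_k+w_{k+1}+\dots+w_j$, with $a_{-1}=0$. At the minimizer for $\cR_k$ this gives $v_ja_j^2/n\lesssim\cR_k$. Therefore $\cR\lesssim\cR_k$.

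For that minimizer, put $G_j=v_jw_j/\cR_k$ and $\xi_j=v_ja_j\mathbb I(j\le k)/(n\cR_k)$. These numbers are nonnegative. By \eqref{eq:lag} and the definition of $\cR_k$,
\begin{equation}\label{eq:dual}
G_j=1-\sum_{l\ge j}\xi_l,\qquad G_J=1,\qquad\sum_j\frac{G_j^2+n\xi_j^2}{v_j}=\frac1{\cR_k}.
\end{equation}

\textbf{Step 2: an effect that hides near the switches.} Let $\phi_h$ be the $p$-fold convolution of the uniform distribution on $\{0,\dots,\lceil h/p\rceil-1\}$. It is supported on $\{0,\dots,h-1\}$, and
\begin{equation}\label{eq:smooth}
|\nabla^l(\phi_h*u)|\le(2p/h)^l\|u\|_\infty,\qquad0\le l\le p.
\end{equation}
Apply Lemma~\ref{lem:bayes} with $\phi=\phi_b$. Let $Z_i=\{s:x_{i,s}\ne x_{i,s-1}\}$, which includes the two ends of the extended sequence, and let $Z=\bigcup_iZ_i$. Then $\E|Z|\le\E\sum_i|Z_i|\le3nT/m$.

Define $d_h=\phi_h*\mathbb I\{\mathrm{dist}(\cdot,Z)<2h\}$. This sequence takes values in $[0,1]$, equals one within distance $h$ of $Z$, and is supported on at most $6h|Z|$ points. Put
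\[
g=1-\sum_{j\le k}\xi_jd_{h_j}=G_0+\sum_{j\le k}\xi_j(1-d_{h_j}).
\]
For $j\le k$ we have $6h_j\E|Z|\le T/2$. Since $\sum_j\xi_j\le1$, it follows that $\E\sum_{t=1}^Tg_t\ge T/2$.

\textbf{Step 3: its information.} Put $y_i^j=\phi_{h_j}*x_i$, so that $y_i=y_i^0$. Wherever $d_{h_j}\ne1$, both $y_i^0$ and $y_i^j$ equal $x_i$. Hence $(1-d_{h_j})y_i^0=(1-d_{h_j})y_i^j$. Summation by parts and \eqref{eq:dual} give
\[
gy_i=y_i^J+\sum_{j=1}^JG_j\,(y_i^{j-1}-y_i^j)-\sum_{j\le k}\xi_j\,d_{h_j}y_i^j .
\]
The sequences $y_i^J$, $y_i^{j-1}-y_i^j$ and $d_{h_j}y_i^j$ are bounded. They are supported on $O(T)$, $O(|Z_i|h_j)$ and $O(|Z|h_j)$ points. By \eqref{eq:smooth} and the Leibniz rule, their $p$th differences are $O(h_J^{-p})$, $O(h_j^{-p})$ and $O(h_j^{-p})$. Apply Lemma~\ref{lem:scales}(b) to each of the three terms. Since $h_J>m/2$,
\[
\|gy_i\|_{1/f}^2\lesssim\frac{T}{mv_J}+|Z_i|\sum_j\frac{G_j^2}{v_j}+|Z|\sum_j\frac{\xi_j^2}{v_j}.
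\]
Sum over $i$, take expectations and use \eqref{eq:dual}. This yields $\E\sum_i\|gy_i\|_{1/f}^2\lesssim nT/(m\cR_k)$. By \eqref{eq:ratio}, $\MSE^*\gtrsim m\cR_k/(nT)\gtrsim m\cR/(nT)$.\qed

\subsection{Proof of Theorem \ref{thm:main}: upper bound}
Here $w$ is the minimizer in \eqref{eq:R}, which is positive by Step~1 above. Note that $\Delta\asymp m/L\asymp\max\{m/n,1\}$.

\textbf{Bias.} If $q_{s,j}\ne0$, the support of $z_{s,j}$ lies in the cell containing $s$. Consecutive switches of a pair are at least $3pm$ apart, and $b\le ph_j\le pm$. So Assumption~\ref{a:carry} gives $\E D_{l(s),t}=\tau_t=\E\bar D_t$ on that support, and \eqref{eq:est} is unbiased. Also $\sum_jw_j\sum_s|q_{s,j}|\,\|z_{s,j}\|_1\lesssim T$, so an error $\eta$ in Assumption~\ref{a:carry} causes a bias $O(\eta)$.

\textbf{Variance.} Put $Q_j=\sum_sq_{s,j}z_{s,j}$, and let $\mathbf 1$ be the indicator of $[1,T]$. By Assumption~\ref{a:cov} and the independence of days, the variance of \eqref{eq:est} is at most
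\begin{equation}\label{eq:var}
\frac2{T^2}\Big(\sum_{l=1}^L\|W_l\|_f^2+\frac1L\|W_0\|_f^2\Big),
\end{equation}
where
\[
W_l=\sum_jw_j\sum_{s:\,l(s)=l}\pm\,q_{s,j}\,\frac{z^+_{s,j}-z^-_{s,j}}2,\qquad W_0=\sum_jw_j(\mathbf 1-Q_j).
\]
Each sign is the direction of the corresponding switch.

\textbf{Analysis of $W_l$.} The $j$th layer consists of $O(T/m)$ atoms at scale $h_j$ on disjoint intervals, with height $O(w_j\Delta/h_j)$. Lemma~\ref{lem:scales}(a) gives
\[
\|W_l\|_f^2\lesssim\frac{T\Delta^2}m\sum_jv_jw_j^2\lesssim\frac{Tm\cR}{L^2}.
\]

\textbf{Analysis of $W_0$.} Summation by parts gives
\begin{equation}\label{eq:W0}
W_0=\sum_{j>j_0}w_j(\mathbf 1-Q_j)+a_{j_0}(\mathbf 1-Q_{j_0})+\sum_{j<j_0}a_j(Q_{j+1}-Q_j).
\end{equation}
The last two terms are absent if $j_0=-1$.

For $j\ge\max(j_0,0)$ we have $\Delta\lesssim h_j$. Hence $H_j\asymp h_j$. Each point lies in $O(h_j/\Delta)$ of the supports of the $z_{s,j}$, so $|Q_j|\lesssim1$. The restriction of $\mathbf 1-Q_j$ to each cell is an atom. Lemma~\ref{lem:scales}(a), applied at a single scale, gives $\|\mathbf 1-Q_j\|_f^2\lesssim Th_jv_j$. By the triangle inequality and Cauchy--Schwarz, the first term in \eqref{eq:W0} has squared norm
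\[
\lesssim T\Big(\sum_jh_j\Big)\Big(\sum_jv_jw_j^2\Big)\lesssim Tm\cR .
\]
The second has squared norm $\lesssim T(m/n)v_{j_0}a_{j_0}^2\le Tm\cR$.

If the third term is present, then $n\le m$ and $\Delta\asymp m/n$. For $j<j_0$,
\[
Q_{j+1}-Q_j=\sum_sq_{s,j_0}(z_{s,j+1}-z_{s,j}).
\]
These are $O(T/\Delta)$ atoms at scale $h_j$, with height $O(\Delta/h_j)$. Their intervals are disjoint because $3ph_{j+1}\le\Delta$. By Lemma~\ref{lem:scales}(a), the third term has squared norm $\lesssim T\Delta\sum_{j<j_0}v_ja_j^2\lesssim Tm\cR$.

Thus \eqref{eq:var} is $\lesssim m\cR/(LT)$. Averaging over at least $n/(8L)$ replicates completes the proof.\qed

\subsection{Proofs of Proposition \ref{prop} and Corollaries \ref{cor:power}--\ref{cor:ar}}
\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Use Lemma~\ref{lem:bayes} with $\phi$ the unit mass at zero. Now $|Z|\le3T/m$. If $m\ge36$, take $h=\lfloor m/36\rfloor$ and $g=1-d_h$. Otherwise take $h=1$ and $g=1$. In both cases $\sum_{t=1}^Tg_t\ge T/2$ and $gx_i=g\,(\phi_h*x_i)$. Lemma~\ref{lem:scales}(b) gives $\|gx_i\|_{1/f}^2\lesssim T/f(1/m)$, and \eqref{eq:ratio} finishes the proof.

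(b) Take zero mean rewards and errors with covariance $\Sigma$. Extend $x_i$ by zero outside $[1,T]$. The MSE is $4(nT)^{-2}\sum_i\E\|x_i\|_f^2$. Let $h=\max\{1,\lfloor m/8\rfloor\}$ and $y_i=\phi_h*x_i$. On $[1,T]$, $y_i$ differs from $x_i$ in at most $h-1$ periods after each switch and after the start of the day. Hence $n^{-1}\sum_i\E\langle x_i,y_i\rangle\ge T/2$. Also $\|y_i\|_{1/f}^2\lesssim T/f(1/m)$. Now use $\|x_i\|_f^2\ge\langle x_i,y_i\rangle^2/\|y_i\|_{1/f}^2$ and Jensen's inequality.
\end{proof}

Both corollaries use three bounds on $\cR$. Cauchy--Schwarz, and the choice $w_k=1$ for any $0\le k\le J$, give
\begin{equation}\label{eq:b1}
\Big(\sum_jv_j^{-1}\Big)^{-1}\le\cR\le v_k+\frac1n\sum_{k\le j\le j_0}v_j .
\end{equation}
If $j_0\ge0$, then either $a_{j_0}\ge1/2$ or $\sum_{j>j_0}w_j\ge1/2$. Therefore
\begin{equation}\label{eq:b2}
\cR\ge\frac14\min\Big\{\frac{v_{j_0}}n,\ \Big(\sum_{j>j_0}v_j^{-1}\Big)^{-1}\Big\}.
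\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Normalize $f(1/m)=m$. Then $\mathcal G=1/\cR$ and $v_j\asymp(h_j/m)^{\beta-1}$.

For $\beta<1$, \eqref{eq:b1} with $k=J$ gives $\cR\asymp1$.

For $\beta>1$, \eqref{eq:b1} with $k=0$ and \eqref{eq:b2} give $\cR\asymp(b/m)^{\beta-1}+n^{-\beta}$. When $j_0=-1$ the first summand dominates, so \eqref{eq:b2} is not needed.

For $\beta=1$, let $N=\lceil\sqrt n\rceil$. Spreading $w$ evenly over the $k=\min\{N,J+1\}$ largest indices gives $\cR\lesssim1/k+k/n\lesssim1/k$. Conversely, $\cR\gtrsim1/(J+1)$ by \eqref{eq:b1}. If $j_0\ge N$ and $a_{j_0-N}\ge1/2$, the second sum in \eqref{eq:R} contributes $\gtrsim N/n$. Otherwise the indices $j>j_0-N$ carry at least half of the weight. There are at most $N+\log_2n+1$ of them, so the first sum is $\gtrsim1/N$. In both cases $\cR\gtrsim1/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ar}]
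Here
\[
f(\omega)=\frac{\sigma^2(1-\rho^2)}{(1-\rho)^2+4\rho\sin^2(\omega/2)}\asymp\frac{\sigma^2c}{(1+c\omega)^2}.
\]
Hence $\sigma^2/v_j\asymp c/h_j+h_j/c$ and $\sigma^2\sum_{j\ge k}v_j^{-1}\asymp c/h_k+m/c$. Using \eqref{eq:b1} with $k=0$ and $k=J$, and using \eqref{eq:b2} when $m/n^2>b$, we get
\[
\cR\asymp\sigma^2\min\{c/m,\ (b+m/n^2)/c\}.
\]
With added white noise and $c\ge m$, we have $v_j\asymp\sigma^2h_j/c+\nu^2/h_j$. Apply \eqref{eq:b1} with $h_k\asymp\nu\sqrt c/\sigma$. This gives $\sigma^2h_k/c\lesssim\cR\lesssim\sigma^2(h_k+m/n^2)/c$. Adding noise cannot decrease $\cR$, so the bound $\cR\gtrsim\sigma^2m/(n^2c)$ still holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ar}}
\textbf{Part I: the problem between two switches.} Put $\lambda=-\log\rho$, $\varepsilon=2\sinh(\lambda/2)$ and $\kappa=4/(nb)$. Then $c=\coth(\lambda/2)=2\varepsilon^{-2}\sinh\lambda$. Call $\{t-1,t\}$ edge $t$. For a sequence $u$ on an interval, let
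\[
\cE(u)=\sum_{\text{edges }t}\Big[(\nabla u_t)^2+\frac{\varepsilon^2}2(u_{t-1}^2+u_t^2)\Big].
\]
Expanding the autoregressive likelihood gives
\begin{equation}\label{eq:prec}
2\sigma^2\sinh\lambda\cdot u^\top\Sigma^{-1}u=\cE(u)+(u_1^2+u_T^2)\sinh\lambda .
\end{equation}

Consider an interval with $\ell$ edges. Among sequences equal to one at both ends, $\cE$ is minimized by $\cosh(\lambda(t-\ell/2))/\cosh(\lambda\ell/2)$, with value $2\sinh\lambda\tanh(\lambda\ell/2)$. Now maximize
\[
\sum_{\text{edges }t}(g_{t-1}+g_t)-\cE(g)-\kappa G^2
\]
over $g$ equal to $G$ at both ends. Substituting $g=\varepsilon^{-2}-u$ shows that the maximum is
\[
V_G(\ell)=\ell\varepsilon^{-2}-2\sinh\lambda\,\tanh(\lambda\ell/2)\,(\varepsilon^{-2}-G)^2-\kappa G^2 .
\]
As a function of real $\ell\ge0$, $V_G$ is convex and $V_G(0)\le0$. So $V_G(\ell)/\ell$ is nondecreasing.

Put $B=\frac12nb\sinh\lambda$ and $V(\ell)=\max_GV_G(\ell)$. The maximizer $G_\ell$ and the maximum are given by
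\begin{equation}\label{eq:V}
\varepsilon^2G_\ell=\frac{B}{\coth(\lambda\ell/2)+B},\qquad
\frac{\varepsilon^2V(\ell)}\ell=\frac{F(\ell)}{c+F(\ell)},
\end{equation}
where $F(\ell)=\ell\coth(\lambda\ell/2)-c+B\ell$. The right side of \eqref{eq:exact} equals
\begin{equation}\label{eq:target}
\frac{8\sigma^2\sinh\lambda}{nT}\cdot\frac{V(h)}h .
\end{equation}
The expansion $z\coth z=1+2\sum_{k\ge1}z^2/(z^2+k^2\pi^2)$ shows that, for $\ell>1$, $F$ is positive and increasing and $F(\ell)/(\ell^2-1)$ is nonincreasing. Consequently,
\begin{equation}\label{eq:reg}
V(\ell)/\ell\text{ is nondecreasing and }V(\ell)/(\ell^3-\ell)\text{ is nonincreasing.}
\end{equation}
Since $h\to\infty$, it follows that $V(\ell)\sim V(h)$ whenever $\ell\sim h$, uniformly in the other parameters.

\textbf{Part II: lower bound.} Use Lemma~\ref{lem:bayes} with $\phi$ uniform on $\{0,\dots,b-1\}$. The \emph{window} of a switch $x_{i,s}\ne x_{i,s-1}$ consists of the edges $s,\dots,s+b-1$. The edges outside all windows form $M+1$ runs, some possibly empty. Their lengths $\ell_k$ have sum $T'\ge T-1-bM$. Put
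\[
h_-=\frac{T-1-bT/h}{T/h+1},\qquad G=G_{h_-}.
\]
Since $T/h\ge n\to\infty$ and $b/h\to0$, we have $h_-\sim h$.

Let $g$ equal $G$ on all windows and at times $1$ and $T$. On each run, let $g$ be the maximizer from Part~I. Across an edge outside the windows, every $y_i$ is constant and equal to $\pm1$. Across a window edge, $\nabla(gy_i)=G\nabla y_i$. Moreover $\nabla y_{i,t}=(x_{i,t}-x_{i,t-b})/b$, so $\sum_{i}\sum_{t=2}^T(\nabla y_{i,t})^2\le4M/b$. Together with $|y_i|\le1$, this gives
\[
\sum_i\cE(gy_i)\le n\big[\cE(g)+\kappa G^2M\big].
\]
Apply \eqref{eq:bayes} to $(2\sigma^2\sinh\lambda/n)\,g$ and use \eqref{eq:prec}. Each window edge contributes $2G-\varepsilon^2G^2\ge0$, so
\[
\sup\MSE\ge\frac{8\sigma^2\sinh\lambda}{nT^2}\Big[\E\sum_kV_G(\ell_k)-2G^2\sinh\lambda\Big].
\]
Let $h'=\E T'/\E(M+1)$. Since $\E M\le T/h$, we have $h'\ge h_-$. A supporting line of $V_G$ at $h'$ gives
\[
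\E\sum_kV_G(\ell_k)\ge\E T'\cdot\frac{V_G(h')}{h'}\ge\E T'\cdot\frac{V(h_-)}{h_-}=(1-o(1))\,\frac{TV(h)}h .
\]

It remains to bound the boundary term. Since $c\le h_-\coth(\lambda h_-/2)$, equation \eqref{eq:V} gives $G\le V(h_-)/h_-$ and $2G\sinh\lambda\le\min\{c,Bh\}$. If $\lambda>1$, then $c=O(1)$. If $\lambda\le1$, then $cBh=bm\cosh^2(\lambda/2)=O(bm)$. In either case $G\sinh\lambda=O(\sqrt{bm})=o(T)$. So the boundary term is $o(TV(h)/h)$, and \eqref{eq:target} is an asymptotic lower bound.

\textbf{Part III: upper bound.} Let $h_+=\lceil h\rceil$. Start day $i$ with action $(-1)^i$. For each $k\ge1$ with $kh_++b\le T$, let the day $i\equiv k\pmod n$ switch between periods $kh_+$ and $kh_++1$, and discard its next $b-1$ rewards. This design is admissible, its windows are disjoint, and $|\sum_ix_{i,t}|\le2$ for all $t$.

The retained rewards have means of the form $\zeta_t+x_{i,t}g_t$, where $g=\tau/2$. Estimate the ATE by generalized least squares with covariance $\Sigma$. The estimator is linear and unbiased. By Assumption~\ref{a:cov}, its variance is at most
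\begin{equation}\label{eq:gls}
\frac4{T^2}\sup\frac{(\sum_tg_t)^2}{\sum_iu_i^\top\Sigma^{-1}u_i}.
\end{equation}
The supremum is over $\zeta$, $g$ and all $u_i$ that equal $\zeta+x_ig$ at the retained times.

We bound the denominator from below using \eqref{eq:prec}. At each edge, at least $n/2-2$ days in each arm are outside their own windows. In total, these contribute at least $(n-4)[\cE(\zeta)+\cE(g)]$.

Across the $k$th window, the switching day's $u_i$ changes by $\pm2g_{kh_+}+\chi_k$, where $\chi_k$ is the change in $\zeta\pm g$. This window contributes at least $(\pm2g_{kh_+}+\chi_k)^2/b$. By Cauchy--Schwarz, $\sum_k\chi_k^2\le2b[\cE(\zeta)+\cE(g)]$. We use the inequality $(A+\chi)^2\ge(1-n^{-1/2})A^2-n^{1/2}\chi^2$.

Finally, periods $1$ and $T$ are retained on all days, and $\sinh\lambda\ge\varepsilon^2/2$. Combining the three contributions gives
\[
2\sigma^2\sinh\lambda\sum_iu_i^\top\Sigma^{-1}u_i\ge(1-o(1))\,n\,\mathcal Q(g),
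\]
where
\[
\mathcal Q(g)=\cE(g)+\frac{\varepsilon^2}2(g_1^2+g_T^2)+\kappa\sum_kg_{kh_+}^2 .
\]

Now $\sup_g(\sum_tg_t)^2/\mathcal Q(g)=\sup_g[2\sum_tg_t-\mathcal Q(g)]$. Split the last expression at the points $kh_+$, giving half of each penalty $\kappa g_{kh_+}^2$ to either side. By concavity and symmetry, each interior piece is at most $V(h_+)$.

An end piece has $\ell\le2h_+$ edges. Join it to its mirror image by one extra edge at the free end. The resulting interior piece has twice its value, so the end piece is at most $V(2\ell+1)/2$. This is $O(V(h))$ by \eqref{eq:reg}. The supremum is therefore at most
\[
(T/h_+)V(h_+)+O(V(h))=(1+o(1))\,TV(h)/h .
\]
Substituting in \eqref{eq:gls} shows that \eqref{eq:target} is an asymptotic upper bound. This proves \eqref{eq:exact}.

If $(1-\rho)m\to0$, then $F(h)\sim\frac\lambda2(h^2/3+bm)=o(c)$ and $2\lambda\sim1-\rho^2$. So the right side of \eqref{eq:exact} is asymptotic to $4\sigma^2F(h)/(nT)$, which gives the last assertion.\qed

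\end{document}
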